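# Strictly Frequentist Independence and Countable Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sequence of outcomes induces a coherent upper prevision, the limit superior of its sample averages. Can experiments described in this way be performed independently of one another? We show that finitely many such upper previsions are the marginals of a joint sequence obeying the product rule if and only if all but at most one are upper envelopes of countably additive probabilities. In particular, an experiment has an independent copy exactly when it is described by a set of probabilities in Kolmogorov's sense. We also compute the smallest departure from independence that a joint sequence can achieve: for two experiments, it is the smaller of their two departures from the monotone convergence theorem. Finally, we obtain exact criteria for upper and lower probabilities of events, and for analytic classes of gambles. Epistemic irrelevance, by contrast, can always be arranged.

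## 1 Introduction

> *Since the new axiom is essential for infinite fields of probability only, it is almost impossible to elucidate its empirical meaning […]*
> — Andrei Kolmogorov (1956, Chapter II), on the axiom of continuity

Frequencies seem to offer no reason for countable additivity. In the sequence $1,2,3,\ldots$ every number has limiting frequency zero, although some number occurs at every trial. De Finetti argued early on that the axiom cannot be inherited from finite frequencies (see Regazzini, 2012).

Fröhlich, Derr and Williamson (2023) build a theory that does without it. They take a single sequence as primitive, allow its frequencies to diverge, and describe it by an upper prevision. They define independence through conditional frequencies. In a footnote they observe that Walley and Fine (1982) also required a product rule, and they question the frequentist grounds for that requirement.

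We ask a question that precedes the choice of a definition. **Given several experiments, each described by some sequence, is there a joint sequence in which they are independent?** A subjectivist can always combine given marginals by a product rule. A strict frequentist has to exhibit a sequence. We find that this is always possible for the conditional definition, whereas for the product rule the obstruction is precisely the failure of countable additivity.

### 1.1 Sequences and Their Models

A *gamble* is a bounded real function on a set $\Omega$. A sequence $\vec\Omega\colon\mathbb N\to\Omega$ induces

$$E_n(X):=\frac1n\sum_{t=1}^nX(\vec\Omega(t)),\qquad \overline R(X):=\limsup_{n\to\infty}E_n(X).$$

The functional $\overline R$ is a *coherent upper prevision* (Walley, 1991): it is sublinear and satisfies $\overline R(X)\le\sup X$. The upper and lower probabilities are $\overline P(A):=\overline R(\chi_A)$ and $\underline P(A):=1-\overline P(A^c)$. If the event $B$ occurs at least once, the conditional upper prevision is

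$$\overline R(X\mid B):=\limsup_{n\to\infty}\frac{E_n(X\chi_B)}{E_n(\chi_B)}.$$

In Sections 1–3, possibility spaces are complete metric spaces. We write $\mathcal L(\Omega)$ for the continuous gambles and $\mathcal L_1(\Omega)$ for those with values in $[0,1]$. The discrete metric gives the setting of Fröhlich et al., with all gambles on an arbitrary set.

**Definition 1.1.** A *model* is a coherent upper prevision $\overline R$ on $\mathcal L(\Omega)$. It is *frequentist* if some sequence induces it. It is a *σ-envelope* if

$$\overline R(X)=\sup_{P\in\mathcal P}\int X\,dP,\qquad X\in\mathcal L(\Omega),$$

for a set $\mathcal P$ of countably additive Borel probabilities. Its *continuity gap* is

$$\delta(\overline R):=\sup\Big\{\overline R(X)-\lim_k\overline R(X^k)\ :\ X^k,X\in\mathcal L_1(\Omega),\ X^k\uparrow X\text{ pointwise}\Big\}.$$

Superscripts on gambles are always indices. The next statement is essentially due to Delbaen (2002; 2022). We prove it in Appendix A.1.

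**Proposition 1.2.** *A frequentist model is a σ-envelope if and only if its continuity gap is zero.*

On a compact space every model has gap zero, by Dini's theorem. On $\mathbb N$, the vacuous model $X\mapsto\sup X$ has gap zero, and the model induced by $1,2,3,\ldots$ has gap one.

### 1.2 Independent Couplings

Let $\overline R_1,\ldots,\overline R_r$ be frequentist models on $\Omega_1,\ldots,\Omega_r$, where $r\ge2$. A *coupling* is a sequence in $\Omega_1\times\cdots\times\Omega_r$ whose $i$th coordinate induces $\overline R_i$. Only the marginal models are prescribed, and the coordinate sequences may be chosen freely. We write $\overline R$ for the upper prevision that the coupling induces, and regard gambles on $\Omega_i$ as gambles on the product.

**Definition 1.3.** A coupling is

- **I1.** *additive* if $\overline R(X_i+X_j)=\overline R_i(X_i)+\overline R_j(X_j)$ for all $i\ne j$, $X_i\in\mathcal L(\Omega_i)$ and $X_j\in\mathcal L(\Omega_j)$;
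- **I2.** *factorizing* if $\overline R(X_iX_j)=\overline R_i(X_i)\overline R_j(X_j)$ for all such gambles that are non-negative;
- **I3.** *strong* if, for all $d\in\mathbb N$ and $X_{i,s}\in\mathcal L(\Omega_i)$,
$$\overline R\Big(\sum_{s=1}^d\prod_{i=1}^rX_{i,s}\Big)=\max_{L_1,\ldots,L_r}\ \sum_{s=1}^d\prod_{i=1}^rL_i(X_{i,s}),$$
where $L_i$ ranges over the linear functionals on $\mathcal L(\Omega_i)$ dominated by $\overline R_i$;
- **I4.** *mutually irrelevant* if $\overline R(Z\mid B)=\overline R(Z)$ whenever the gamble $Z$ and the event $B$ depend on disjoint sets of coordinates and $B$ occurs at least once.

Conditions I1–I3 are forms of external additivity, factorization and the strong product (de Cooman et al., 2011). Condition I4 implies independence of the coordinates in the sense of Fröhlich et al. (2023, Section 5), for every choice of set system.

Clearly I3 implies I2. Also I2 implies I1: apply it to $1+\tau X_i$ and $1+\tau X_j$, subtract $1$, divide by $\tau$ and let $\tau\downarrow0$.

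**Theorem 1.4.** *Frequentist models $\overline R_1,\ldots,\overline R_r$ always have a mutually irrelevant coupling. Moreover, the following are equivalent.*

1. *They have an additive coupling.*
2. *They have a factorizing coupling.*
3. *They have a coupling that is strong and mutually irrelevant.*
4. *At most one of them is not a σ-envelope.*

Behind this equivalence is an identity. Define the *independence defect* of a coupling by

$$\Delta:=\sup\Big\{\sum_i\overline R_i(X_i)-\overline R\Big(\sum_iX_i\Big)\ :\ X_i\in\mathcal L_1(\Omega_i)\Big\}.$$

Reading gambles as losses, $\Delta$ is the largest discount obtained by pricing a bundle of risks, one from each experiment, as a whole.

**Theorem 1.5.** *Let $\delta_i:=\delta(\overline R_i)$. The minimum of $\Delta$ over all couplings exists and equals*

$$\sum_{i=1}^r\delta_i-\max_i\delta_i .$$

*It is attained by a mutually irrelevant coupling.*

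Section 2 proves the lower bound. Section 3 constructs the optimal coupling and completes both proofs.

## 2 From Independence to Countable Additivity

### 2.1 The Obstruction — Informally

Consider a sequence of pairs in which neither coordinate ever repeats a value. Cut time into epochs, each far longer than all earlier ones together. Let $A$ collect the first coordinates seen in odd epochs, and $B$ the second coordinates seen in even epochs. Both events have upper probability one, but $A\times B$ never occurs. The two limits superior are approached at different times.

A general coupling may repeat values as often as it likes, so an event cannot simply be switched off during an epoch. A failure of monotone convergence provides a substitute. By omitting a long stretch of increments from $X^k\uparrow X$, we can hold the averages down for as long as we wish. By including a later stretch, we can almost restore their peak. We let the experiments take turns in doing this.

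### 2.2 The Obstruction — Formally

Let $0\le X^k\uparrow X\le1$ and put $X^0:=0$. A *subseries* of $(X^k)$ is a gamble

$$Y=\sum_{k\in S}(X^k-X^{k-1}),\qquad S\subseteq\mathbb N.$$

If the $X^k$ are indicators of sets in a σ-algebra, so is $Y$. If the $X^k$ and $X$ are continuous, so is $Y$. Indeed, both $Y$ and $X-Y$ are then sums of non-negative continuous functions, hence lower semicontinuous.

**Lemma 2.1.** *Let $\overline R$ be induced by a sequence in an arbitrary set. For $i=1,\ldots,r$, let $0\le X_i^k\uparrow X_i\le1$. Let $\Phi\colon[0,1]^r\to\mathbb R$ be continuous and non-decreasing in each argument, and put*

$$c:=\max_i\ \sup_k\ \overline R\big(\Phi(X_1^k,\ldots,X_{i-1}^k,X_i,X_{i+1}^k,\ldots,X_r^k)\big).$$

*For every $\varepsilon>0$ there are subseries $Y_i$ of $(X_i^k)$ such that*

$$\overline R(Y_i)\ge\overline R(X_i)-\varepsilon\quad\text{for all }i,\qquad \overline R\big(\Phi(Y_1,\ldots,Y_r)\big)\le c.$$

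*Proof.* By a diagonal argument, choose an infinite set $N_i\subseteq\mathbb N$ along which $E_n(X_i)\to\overline R(X_i)$ and each $E_n(X_i^k)$ converges, say to $a_i^k$. These limits are bounded and non-decreasing in $k$. Hence there is $l_0$ with $a_i^k-a_i^{l_0}<\varepsilon$ for all $i$ and $k$.

Let $i(1),i(2),\ldots$ run cyclically through $1,\ldots,r$, and put $m_0:=0$. At stage $j\ge1$ make four choices, in this order.

1. Let $Z_j$ be $\Phi$ evaluated at $X_{i(j)}$ in position $i(j)$ and at $X_i^{l_{j-1}}$ in every other position $i$. Since $\overline R(Z_j)\le c$, choose $m_j>m_{j-1}$ with $E_n(Z_j)\le c+1/j$ for all $n\ge m_j$.
2. Choose $k_j>l_{j-1}$ such that $X_i-X_i^{k_j}\le1/j$ at the first $m_j$ terms of the sequence, for every $i$.
3. For $i=i(j)$, choose $n_j\in N_i$ with $n_j\ge j$ and $E_{n_j}(X_i^{k_j}-X_i^{l_0})<\varepsilon$.
4. For $i=i(j)$, choose $l_j>k_j$ with $E_{n_j}(X_i-X_i^{l_j})\le1/j$.

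Since $l_0<k_1<l_1<k_2<\cdots$, the gambles

$$Y_i:=X_i^{l_0}+\sum_{j:\,i(j)=i}\big(X_i^{l_j}-X_i^{k_j}\big)$$

are subseries. If $i(j)=i$, then

$$Y_i\ge X_i-(X_i-X_i^{l_j})-(X_i^{k_j}-X_i^{l_0}),$$

so $E_{n_j}(Y_i)\ge E_{n_j}(X_i)-1/j-\varepsilon$. This proves the first claim.

Now let $m_j\le n<m_{j+1}$. For $i\ne i(j)$, the subseries $Y_i$ omits every index in $(l_{j-1},k_{j+1}]$. At the first $n$ terms of the sequence we therefore have

$$Y_i\le X_i^{l_{j-1}}+\big(X_i-X_i^{k_{j+1}}\big)\le X_i^{l_{j-1}}+\frac1{j+1}.$$

Also $Y_{i(j)}\le X_{i(j)}$. If $\eta$ is the modulus of continuity of $\Phi$ in the maximum norm, it follows that

$$E_n\big(\Phi(Y_1,\ldots,Y_r)\big)\le E_n(Z_j)+\eta\big(\tfrac1{j+1}\big)\le c+\tfrac1j+\eta\big(\tfrac1{j+1}\big).$$

Letting $n\to\infty$ proves the second claim. ∎

**Proposition 2.2.** *Every coupling has $\Delta\ge\sum_i\delta_i-\max_i\delta_i$.*

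*Proof.* Take any $X_i^k\uparrow X_i$ in $\mathcal L_1(\Omega_i)$, and let $g_i:=\overline R_i(X_i)-\lim_k\overline R_i(X_i^k)$. Apply Lemma 2.1 to the coupling, with $\Phi$ the sum of its arguments. Subadditivity gives

$$c\le\sum_i\overline R_i(X_i)-\Big(\sum_ig_i-\max_ig_i\Big).$$

The subseries $Y_i$ belong to $\mathcal L_1(\Omega_i)$, and so

$$\Delta\ge\sum_i\overline R_i(Y_i)-\overline R\Big(\sum_iY_i\Big)\ge\sum_ig_i-\max_ig_i-r\varepsilon.$$

Let $\varepsilon\downarrow0$, and then let each $g_i$ approach $\delta_i$. ∎

## 3 From Countable Additivity to Independence

For the converse we must make the peaks of different experiments coincide, for uncountably many gambles at once. We first show that the continuity gap controls the waiting time for a peak.

### 3.1 Windows

A *window* is a function $h\colon\mathbb N\to\mathbb N$ with $h(n)\ge n$. For a given sequence, put

$$W_n(X):=\max_{n\le t\le h(n)}E_t(X).$$

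Up to indexing, this is the estimator of Walley and Fine (1982). We always have $\limsup_nW_n(X)=\overline R(X)$. Call the window *consistent for $X$* if $W_n(X)\to\overline R(X)$. Enlarging a window cannot decrease $W_n$, and so preserves consistency.

Every countable family $U_1,U_2,\ldots$ has a consistent window: choose $h(n)$ so large that $W_n(U_j)\ge\overline R(U_j)-1/n$ for $j\le n$. For this window and any gamble $X$,

$$\liminf_nW_n(X)\ge\sup\{\overline R(U_j):U_j\le X\}.\tag{1}$$

**Lemma 3.1.** *Every sequence inducing a model $\overline R$ has a window such that*

$$\liminf_nW_n(X)\ge\overline R(X)-\delta(\overline R)\qquad\text{for all }X\in\mathcal L_1(\Omega).$$

*If $\delta(\overline R)=0$, this window is consistent for all of $\mathcal L(\Omega)$.*

*Proof.* Let $\rho$ be the metric and $\Omega_0$ the closure of the range of $\vec\Omega$. Consider the countably many functions

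$$\big(q-m\,\rho(\cdot,\vec\Omega(t))\big)^+,\qquad q\in\mathbb Q\cap[0,1],\quad m,t\in\mathbb N.$$

Choose a window consistent for all their finite maxima. Given $X\in\mathcal L_1(\Omega)$, list those functions that lie below $X$, and let $U^k$ be the maximum of the first $k$.

Then $U^k\uparrow X$ on $\Omega_0$. To see this, let $\omega\in\Omega_0$ and let $0\le q<X(\omega)$ be rational. Choose $m$ such that $X>q$ within distance $2/m$ of $\omega$. Every $\vec\Omega(t)$ within distance $1/m$ of $\omega$ gives a function below $X$. Its value at $\omega$ can be made arbitrarily close to $q$ by the choice of $t$.

The continuous gambles $\max\{U^k,\min\{X,k\rho(\cdot,\Omega_0)\}\}$ increase to $X$ everywhere and agree with $U^k$ along the sequence. Thus $\sup_k\overline R(U^k)\ge\overline R(X)-\delta(\overline R)$, and (1) applies. The last assertion follows by translation and positive scaling. ∎

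### 3.2 The Product Sequence

A *word average* is the average over a non-empty finite list of outcomes. We use the familiar device of repeating words many times, in a version that also controls conditioning on rare events. The proof is in Appendix A.2.

**Lemma 3.2.** *Let $Q_1,Q_2,\ldots$ be word averages on a set. There is a sequence such that*

$$\overline R(X\mid B)=\limsup_j\frac{Q_j(X\chi_B)}{Q_j(\chi_B)}$$

*for every gamble $X$ and every event $B$ with $Q_j(\chi_B)>0$ for all large $j$. In particular, $\overline R(X)=\limsup_jQ_j(X)$. Every term of the sequence occurs in one of the words.*

Let sequences $\vec\Omega_1,\ldots,\vec\Omega_r$ and a common window $h$ be given. Write $E^i_t$ and $W^i_n$ for their averages and window maxima. The product $E^1_{t_1}\otimes\cdots\otimes E^r_{t_r}$ is the average over the word listing all tuples

$$\big(\vec\Omega_1(s_1),\ldots,\vec\Omega_r(s_r)\big),\qquad s_i\le t_i.$$

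For $n=1,2,\ldots$ in turn, list the finitely many such products with $n\le t_i\le h(n)$ for all $i$. Lemma 3.2 turns this list into a sequence, which we call the *product sequence*. It satisfies

$$\overline R(Z)=\limsup_{n\to\infty}\ \max_{n\le t_1,\ldots,t_r\le h(n)}\big(E^1_{t_1}\otimes\cdots\otimes E^r_{t_r}\big)(Z)\tag{2}$$

for every gamble $Z$ on the product.

**Proposition 3.3.** *The product sequence is a mutually irrelevant coupling of the models induced by the $\vec\Omega_i$. If $h$ is consistent for $\mathcal L(\Omega_i)$ along $\vec\Omega_i$ for all but at most one $i$, the coupling is strong.*

*Proof.* By (2), the $i$th coordinate induces the same upper prevision as $\vec\Omega_i$, on all gambles. An event $B$ that occurs at least once contains a tuple that belongs to every sufficiently late word. If $Z$ and $B$ depend on disjoint sets of coordinates, each product average $Q$ satisfies $Q(Z\chi_B)=Q(Z)Q(\chi_B)$. Lemma 3.2 now gives I4.

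Suppose that $h$ is consistent for all $i\ge2$, and let $Z=\sum_{s\le d}\prod_iX_{i,s}$ be as in I3. In $\mathbb R^d$, define

$$e^i_t:=\big(E^i_t(X_{i,s})\big)_s,\qquad K^i_n:=\operatorname{co}\{e^i_t:n\le t\le h(n)\},\qquad K^i:=\big\{(L(X_{i,s}))_s:L\le\overline R_i\text{ linear}\big\}.$$

The sets $K^i_n$ and $K^i$ are compact, convex and uniformly bounded. Their support functions at $u$ are $W^i_n(\sum_su_sX_{i,s})$ and, by the Hahn–Banach theorem, $\overline R_i(\sum_su_sX_{i,s})$. Consequently every cluster point of $(e^i_t)_t$ lies in $K^i$. For $i\ge2$ the support functions converge, so $K^i_n\to K^i$ in the Hausdorff metric.

Let $F(v^1,\ldots,v^r):=\sum_s\prod_iv^i_s$. Since $F$ is multilinear, (2) reads

$$\overline R(Z)=\limsup_n\ \max_{K^1_n\times\cdots\times K^r_n}F.$$

The statement about cluster points shows that this is at most $M:=\max_{K^1\times\cdots\times K^r}F$.

Conversely, let $(v^1,\ldots,v^r)$ attain $M$. For $i\ge2$, approximate $v^i$ by points of $K^i_n$. This gives

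$$\overline R(Z)\ge\limsup_n\max_{v\in K^1_n}F(v,v^2,\ldots,v^r)=\max_{v\in K^1}F(v,v^2,\ldots,v^r)=M.$$

The middle equality holds because $F(\cdot,v^2,\ldots,v^r)$ is a fixed linear functional and $\limsup_nW^1_n=\overline R_1$. Thus I3 holds. ∎

*Proof of Theorem 1.5.* Choose sequences inducing the $\overline R_i$, and let $h$ be the maximum of their windows from Lemma 3.1. We may assume that $\delta_1$ is the largest gap. For the product sequence and $X_i\in\mathcal L_1(\Omega_i)$, equation (2) gives

$$\overline R\Big(\sum_iX_i\Big)=\limsup_n\sum_iW^i_n(X_i)\ge\overline R_1(X_1)+\sum_{i\ge2}\big(\overline R_i(X_i)-\delta_i\big).$$

Hence $\Delta\le\sum_{i\ge2}\delta_i$, which matches Proposition 2.2. The coupling is mutually irrelevant by Proposition 3.3. ∎

*Proof of Theorem 1.4.* The first assertion is contained in Proposition 3.3, and we have already seen that (3) ⇒ (2) ⇒ (1). Under (1), any two coordinates form a coupling with defect zero. Proposition 2.2 gives $\min\{\delta_i,\delta_j\}=0$ for all $i\ne j$, and Proposition 1.2 yields (4). Finally, (4) implies (3) by Proposition 1.2, Lemma 3.1 and Proposition 3.3. ∎

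### 3.3 Repeatable Experiments

We can now give several frequentist readings of countable additivity.

**Corollary 3.4.** *For a frequentist model $\overline R$, the following are equivalent.*

- *(a) $\overline R$ is a σ-envelope.*
- *(b) $\overline R$ has a factorizing coupling with itself.*
- *(c) $\overline R$ has a factorizing coupling with every frequentist model.*
- *(d) Some, or equivalently every, sequence inducing $\overline R$ has a window consistent for $\mathcal L(\Omega)$.*
- *(e) The model $\overline S(Z):=\frac12\overline R(Z(0,\cdot))+\frac12\overline R(Z(1,\cdot))$ on $\{0,1\}\times\Omega$ is frequentist.*

The model in (e) is what Walley's marginal extension prescribes when a fair coin is tossed before the experiment and is irrelevant to it.

*Proof.* By Proposition 1.2 and Lemma 3.1, (a) implies (d) for every inducing sequence. By Proposition 3.3, (d) for one sequence implies (c). Trivially (c) implies (b), which implies (a) by Theorem 1.4.

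Under (d), apply Lemma 3.2 to the word averages $Z\mapsto\frac12E_s(Z(0,\cdot))+\frac12E_t(Z(1,\cdot))$, with $n\le s,t\le h(n)$ and $n=1,2,\ldots$. This gives (e).

Assume (e). Let $X^k\uparrow X$ in $\mathcal L_1(\Omega)$ and put $g:=\overline R(X)-\lim_k\overline R(X^k)$. Apply Lemma 2.1 to a sequence inducing $\overline S$, with

$$X^k_1(b,\omega):=(1-b)X^k(\omega),\qquad X^k_2(b,\omega):=bX^k(\omega),\qquad\Phi(s,t):=s+t.$$

Here $c=\overline R(X)-g/2$. The subseries $Y_1$ and $Y_2$ are supported on different outcomes of the coin, so

$$\overline R(X)-g/2\ge\overline S(Y_1+Y_2)=\overline S(Y_1)+\overline S(Y_2)\ge\overline R(X)-2\varepsilon.$$

Thus $g=0$, and (a) follows from Proposition 1.2. ∎

**Corollary 3.5.** *A coherent upper prevision on all gambles on a countable set is the common marginal of a factorizing sequence of pairs if and only if it is a σ-envelope.*

*Proof.* It remains to see that every σ-envelope on a countable set is frequentist. Choose $P_1,P_2,\ldots\in\mathcal P$ so that every tail is dense in $\mathcal P$ in total variation. Choose word averages $Q_j$ with $\|Q_j-P_j\|_1\to0$, and apply Lemma 3.2. ∎

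## 4 Independent Events

Walley and Fine formulated their product rule for events. Upper probabilities carry less information than upper previsions, and the passage from I2 to I1 is no longer available. Lemma 2.1 nevertheless applies.

Let $\mathcal A_1,\mathcal A_2$ be σ-algebras on arbitrary sets, each containing all singletons. Let $\overline P_i$ be an upper probability on $\mathcal A_i$ induced by a sequence. In this section a coupling need only reproduce $\overline P_1$ and $\overline P_2$. The *upper* and *lower product rules* are

$$\overline P(A\times B)=\overline P_1(A)\overline P_2(B),\qquad\underline P(A\times B)=\underline P_1(A)\underline P_2(B),$$

for all $A\in\mathcal A_1$ and $B\in\mathcal A_2$. Call $\overline P_i$ *continuous at $A$* if $\overline P_i(A^k)\to\overline P_i(A)$ whenever $A^k\uparrow A$ in $\mathcal A_i$.

**Theorem 4.1.**

1. *Some coupling obeys the upper product rule if and only if one of $\overline P_1,\overline P_2$ is continuous at every event. In that case a single mutually irrelevant coupling obeys both rules.*
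2. *Some coupling obeys the lower product rule if and only if one of $\overline P_1,\overline P_2$ is continuous at every event of upper probability less than one.*

*Proof.* Both rules have the form

$$\overline R\big(\Phi(\chi_A,\chi_B)\big)=\Phi\big(\overline P_1(A),\overline P_2(B)\big).\tag{3}$$

For the upper rule, $\Phi(s,t)=st$. For the lower rule, pass to complements and take $\Phi(s,t)=1-(1-s)(1-t)$.

Suppose that a coupling satisfies (3) and that the stated continuity fails for both marginals. Then there are events $A_i^k\uparrow A_i$ with

$$b_i:=\lim_k\overline P_i(A_i^k)<a_i:=\overline P_i(A_i),$$

and with $a_i<1$ in the case of the lower rule. Apply Lemma 2.1 to their indicators. By (3),

$$c=\max\{\Phi(a_1,b_2),\Phi(b_1,a_2)\}<\Phi(a_1,a_2).$$

The subseries are again indicators of events, so (3) applies to them too. It gives $\Phi(a_1-\varepsilon,a_2-\varepsilon)\le c$, which is false for small $\varepsilon$.

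Conversely, suppose that $\overline P_2$ has the stated continuity. Choose inducing sequences, and let $C$ be the range of the second. Take a window consistent along that sequence for the indicators of all finite subsets of $C$. If $\overline P_2$ is continuous at $B$, choose finite sets $F^k\uparrow B\cap C$. Then

$$\overline P_2(F^k)=\overline P_2\big(F^k\cup(B\setminus C)\big)\to\overline P_2(B),$$

so the window is consistent for $\chi_B$ by (1).

Both functions $\Phi$ are affine and non-decreasing in each argument. For the product sequence, (2) therefore gives

$$\overline R\big(\Phi(\chi_A,\chi_B)\big)=\limsup_n\Phi\big(W^1_n(\chi_A),W^2_n(\chi_B)\big).\tag{4}$$

This proves (3) whenever the window is consistent for $\chi_B$. The only remaining case is the lower rule with $\overline P_2(B)=1$, where both sides of (3) equal one. Mutual irrelevance was shown in Proposition 3.3. ∎

**Remark 4.2.** Suppose that every singleton has upper probability zero under both marginals, as for real data without ties. In any coupling, let $A_i^k$ consist of the first $k$ values of coordinate $i$ and all values it never takes. Lemma 2.1, with $\Phi(s,t)=st$ and $c=0$, yields events with

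$$\overline P_1(A)\ge1-\varepsilon,\qquad\overline P_2(B)\ge1-\varepsilon,\qquad\overline P(A\times B)=0.$$

This holds even in a mutually irrelevant coupling, where $\overline P(A\mid B)\ge1-\varepsilon$. That conditional value is then approached only along times at which the frequency of $B$ tends to zero.

## 5 Smaller Set Systems

Fröhlich et al. leave the choice of events in their definition open. In their Appendix B they compare half-lines with the field that half-lines generate. Neither class is closed under subseries, so Lemma 2.1 cannot be used. The equivalence between independence and consistent windows survives, however.

Call a class of gambles *analytic* if, for every countable set $C$ of outcomes, its restrictions to $C$ form an analytic subset of $\mathbb R^C$. For example, $\{X_a:a\in G\}$ is analytic if $G\subseteq\mathbb R^d$ is Borel and each map $a\mapsto X_a(\omega)$ is Borel. In this section, inducing sequences and couplings need only reproduce the marginals on the classes under consideration.

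**Theorem 5.1.** *Let $\overline R_1,\overline R_2$ be induced by sequences on analytic classes $\mathcal F_1,\mathcal F_2$. They have a coupling additive on these classes if and only if, for some $i$, a sequence inducing $\overline R_i$ has a window consistent for $\mathcal F_i$. In every additive coupling, one of the two coordinate sequences has such a window.*

We use the following theorem of Kechris (1977). An analytic subset of $\mathbb N^{\mathbb N}$ either has all its members eventually dominated by a single function, or contains all branches of a *superperfect tree*. This is a non-empty tree of finite sequences in which every node extends to a *splitting node*, one with infinitely many immediate successors.

*Proof.* Given a consistent window, (2) shows that the product sequence is additive.

Conversely, take an additive coupling, with coordinate averages $E^i_n$. For $X\in\mathcal F_i$ and $m\in\mathbb N$, let $\tau^i_{X,m}$ be the increasing enumeration of the infinite set

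$$\{n:E^i_n(X)>\overline R_i(X)-1/m\}.$$

It is a Borel function of the restriction of $X$ to the range of coordinate $i$. Thus $\mathcal T^i_m:=\{\tau^i_{X,m}:X\in\mathcal F_i\}$ is analytic.

Suppose that, for some $i$, every $\mathcal T^i_m$ is eventually dominated. A single window $h$ then eventually dominates all their members. For each $X$ and $m$ we have $n\le\tau^i_{X,m}(n)\le h(n)$ for large $n$. Hence $h$ is consistent for $\mathcal F_i$.

Otherwise, some $\mathcal T^1_{m_1}$ and $\mathcal T^2_{m_2}$ each contain all branches of a superperfect tree. Start at a splitting node of each tree, and extend the two nodes alternately. At each turn, append an entry larger than all entries used so far in either tree, and continue to another splitting node. The resulting branches are increasing and have only finitely many values in common. They equal $\tau^1_{X,m_1}$ and $\tau^2_{Y,m_2}$ for some $X\in\mathcal F_1$ and $Y\in\mathcal F_2$. Every large $n$ is missing from at least one of them, so

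$$\overline R(X+Y)\le\overline R_1(X)+\overline R_2(Y)-\min\{1/m_1,1/m_2\}.$$

This contradicts additivity. ∎

The criterion separates half-lines from the field they generate.

**Proposition 5.2.** *Any two upper probabilities induced by real sequences have a coupling that obeys both product rules for all half-lines $(-\infty,a]$. There is a sequence in $[0,3]$ whose upper probability on the intervals $(a,b]$ has no coupling with itself obeying the upper product rule for these intervals.*

The proof is in Appendix A.3.

## 6 Related Work

The closest works are Walley and Fine (1982) and Fröhlich et al. (2023). From the former we take the product rule for limits of frequencies and the window estimator. From the latter we take the framework and the conditional notion of independence. Both construct sequences with prescribed upper probabilities or previsions, as do Papamarcou and Fine (1991), and Lemma 3.2 is in that tradition. Their constructions concern finite spaces, where every continuity gap vanishes. Ivanenko (2010) realizes all non-empty weak* closed sets of linear previsions by sampling nets. Theorem 1.4 thus marks a difference between nets and sequences.

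If the frequencies of all events in a σ-algebra converge, their limit is countably additive by Nikodym's convergence theorem (Dunford and Schwartz, 1958, III.7). Corollary 3.4 and Theorem 4.1 reach an imprecise version of this conclusion with independent repetition in place of convergence. Lemma 2.1 is a gliding hump argument of the kind used for the theorems of Schur and Nikodym. Its additional feature is that several gambles take turns while each almost retains its upper prevision. Schurz and Leitgeb (2008) study the tension between precise limiting frequencies and countable additivity. Keith and Leonetti (2025) study a weak substitute for continuity from below that upper asymptotic density does satisfy.

For subjectivist notions of independence, see Couso et al. (1999) and de Cooman et al. (2011). On infinite spaces, Miranda and Zaffalon (2015) showed that the independent natural extension can fail to exist under Walley's coherence, which includes conglomerability. De Bock (2019) proved that under Williams' coherence it always exists and has factorization and external additivity properties. Our obstruction assumes no conglomerability and appears already on rectangles. It shows that an externally additive product of two models, neither of which is a σ-envelope, is induced by no sequence.

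## 7 Conclusion

We have determined when strictly frequentist experiments can be made independent. Conditional irrelevance places no restriction on the marginals. The product rule for gambles requires all but one to be envelopes of countably additive probabilities, and Theorem 1.5 measures the unavoidable error when they are not.

A frequentist who holds that an experiment can be duplicated, with the product rule holding between the copies, is therefore committed to a set of Kolmogorov probabilities. The frequencies need not converge, and individual cluster points may still be only finitely additive.

Two questions remain open. We have realized the strong product, but we do not know exactly when the independent natural extension is induced by a sequence. We have also imposed no randomness requirement, and it would be useful to know which couplings can be made invariant under a given family of selection rules.

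## A Proofs

### A.1 Proof of Proposition 1.2

A σ-envelope has gap zero, by monotone convergence and an exchange of suprema.

Conversely, let $\delta(\overline R)=0$. By translation and scaling, $\overline R(X^k)\to\overline R(X)$ whenever $X^k\uparrow X$ in $\mathcal L(\Omega)$.

Let $\Omega_0$ be the closure of the range of an inducing sequence. The model induced on $\Omega_0$ also has gap zero. Indeed, given $Y^k\uparrow Y$ in $\mathcal L_1(\Omega_0)$, extend these functions to members of $\mathcal L_1(\Omega)$ by Tietze's theorem. Then $\min\{Y,\max\{Y^1,\ldots,Y^k,k\rho(\cdot,\Omega_0)\}\}$ increases to $Y$ on $\Omega$ and equals $Y^k$ on $\Omega_0$. We may therefore assume that $\Omega=\Omega_0$ is Polish.

Embed $\Omega$ homeomorphically as a $G_\delta$ subset of a compact metric space $(\hat\Omega,\hat\rho)$. For continuous $U$ on $\hat\Omega$, write $\overline R(U)$ for $\overline R(U|_\Omega)$. Let $\mathcal M$ be the set of Borel probabilities $\mu$ on $\hat\Omega$ with $\int U\,d\mu\le\overline R(U)$ for all such $U$. It is convex and compact in the topology of weak convergence. By the Hahn–Banach and Riesz theorems, $\overline R(U)=\max_{\mu\in\mathcal M}\int U\,d\mu$.

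Fix a non-empty compact set $K\subseteq\hat\Omega\setminus\Omega$ and $\varepsilon>0$. The set

$$\mathcal G:=\{\mu\in\mathcal M:\mu(K)<\varepsilon\}$$

is convex and relatively open. We claim that it is dense. The functions $\phi_k:=(1-k\hat\rho(\cdot,K))^+$ decrease to zero on $\Omega$. Given $U$ and $0<\eta<\varepsilon$, there are therefore $k$ and $\mu\in\mathcal M$ with

$$\int(U-\phi_k)\,d\mu>\overline R(U)-\eta.$$

It follows that $\mu(K)\le\int\phi_k\,d\mu<\eta$ and $\int U\,d\mu>\overline R(U)-\eta$. So $\mathcal G$ and $\mathcal M$ have the same upper envelope, and the separation theorem proves the claim.

The set $\hat\Omega\setminus\Omega$ is a countable union of compact sets. By Baire's theorem, $\mathcal P:=\{\mu\in\mathcal M:\mu(\Omega)=1\}$ is dense in $\mathcal M$. Finally, for $X\in\mathcal L(\Omega)$, the continuous functions

$$U^k(z):=\inf_{\omega\in\Omega}\{X(\omega)+k\hat\rho(z,\omega)\}$$

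increase to $X$ on $\Omega$. Hence

$$\overline R(X)=\sup_k\overline R(U^k)=\sup_k\sup_{\mu\in\mathcal P}\int U^k\,d\mu=\sup_{\mu\in\mathcal P}\int X\,d\mu.\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $Q_j$ be the average over a word $w_j$ of length $\ell_j$. Define

$$N_0:=0,\qquad a_j:=j(N_{j-1}+\ell_{j+1}),\qquad N_j:=N_{j-1}+a_j\ell_j.$$

The sequence consists of $a_1$ copies of $w_1$, then $a_2$ copies of $w_2$, and so on.

Let $N_j\le n<N_{j+1}$, with $j$ so large that $w_j$ and $w_{j+1}$ both meet $B$. From the first $n$ terms, delete the first $N_{j-1}$ and any incomplete final copy of $w_{j+1}$. At most $a_j/j$ terms are deleted, and at least $a_j$ of the remaining terms lie in $B$. The average of $X$ over the terms in $B$ therefore changes by at most $2\|X\|_\infty/j$.

After the deletion, this average is a convex combination of

$$\frac{Q_j(X\chi_B)}{Q_j(\chi_B)}\qquad\text{and}\qquad\frac{Q_{j+1}(X\chi_B)}{Q_{j+1}(\chi_B)}.$$

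For $n=N_j$ it equals the first of these. The two limits superior thus agree. ∎

### A.3 Proof of Proposition 5.2

For the first assertion, consider the monotone functions $a\mapsto\overline P_2((-\infty,a])$ and $a\mapsto\overline P_2((a,\infty))$. Let $D$ consist of their discontinuity points and the rationals. Choose a window consistent along the second sequence for both kinds of half-line with endpoint in the countable set $D$. Every other such half-line is approximated from inside, in upper probability, by ones with rational endpoints. By (1), the window is consistent for all of them. Equation (4) gives both product rules.

For the second assertion, choose intervals $[u_j,v_j)\subseteq[0,1]$ of finite total length such that $\bigcup_{j\ge N}(u_j,v_j)$ is dense in $[0,1]$ for every $N$. Let $G$ be the set of points lying in infinitely many of them. It is Borel, comeagre in $[0,1]$, and of Lebesgue measure zero.

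Apply Lemma 3.2 to the words with the two letters $v_j$ and $u_j+2$. For $a\in[0,1]$, the interval $I_a:=(a,a+2]$ contains both letters exactly when $a\in[u_j,v_j)$. Thus $I_a$ has upper probability one for $a\in G$, and at most $1/2$ for $a\notin G$.

Suppose that a coupling of this upper probability with itself obeys the upper product rule for intervals. Then $\overline P(I_a\times I_b)=1$ for $a,b\in G$, so the coupling is additive on the analytic class $\{\chi_{I_a}:a\in G\}$. By Theorem 5.1, one coordinate sequence has a window consistent for this class.

Let $H$ be the set of $a\in[0,1]$ such that neither $a$ nor $a+2$ occurs in that coordinate. Its complement in $[0,1]$ is countable, and each function $a\mapsto W_n(\chi_{I_a})$ is locally constant on $H$. Moreover,

$$G\cap H=\bigcup_N\ \bigcap_{n\ge N}\big\{a\in H:W_n(\chi_{I_a})\ge\tfrac34\big\}.$$

The left side is comeagre in $[0,1]$, and the right side is a countable union of relatively closed subsets of $H$. By Baire's theorem, one of these subsets is dense in some non-empty open interval $J$, and hence contains $J\cap H$. Then $G$ has positive Lebesgue measure, a contradiction. ∎
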